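\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{^{\intercal}}
\newcommand{\mx}{m_{\mathsf{x}}}
\newcommand{\lxx}{\ell_{\mathsf{xx}}}
\newcommand{\lxy}{\ell_{\mathsf{xy}}}
\newcommand{\lyx}{\ell_{\mathsf{yx}}}
\newcommand{\lyy}{\ell_{\mathsf{yy}}}

\begin{document}

\title{A Short Proof of the Global Convergence Rates of GRAND and DISH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit GRAND, the descent ascent framework with general update directions that Niu and Wei introduced to analyze their distributed hybrid method DISH. Their main result is a global sublinear rate for strongly-convex-nonconcave problems and a linear rate for strongly-convex-PL problems. We give a short, self-contained proof of both rates, with the original Lyapunov functions, constants, and stepsize ranges. The proof rests on two observations. First, the inequality that defines a gradient-related direction survives a perturbation of the gradient, up to one quadratic error term. Second, the descent step stays in a sublevel set on which this error is uniformly bounded, so simultaneous and alternating updates are covered by one computation. The argument also allows more directions and larger stepsizes, and it improves the dependence of the linear rate on the quality of the directions.
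\end{abstract}

\section{Introduction}
We consider descent ascent methods for the minimax problem
\begin{equation}\label{prob}
\max_{y\in\RR^p}\min_{x\in\RR^d}L(x,y),
\end{equation}
where $L$ is strongly convex in $x$ and need not be concave in $y$. The Lagrangians of consensus and network flow problems are basic examples. In those applications, some agents of a network can afford Newton-type steps while others can only take gradient steps. The method DISH of Niu and Wei \cite{NW} lets every agent make this choice at every iteration. Its update directions therefore differ from the partial gradients, and they do so in a way that changes over time.

To analyze DISH, Niu and Wei define the framework GRAND and its alternating version Alt-GRAND, and they prove global sublinear and linear rates \cite[Section 4]{NW}. Their proof uses five lemmas and three propositions. Much of its length comes from the fact that the $y$-direction is inexact twice over: it makes an angle with a partial gradient, and that gradient is evaluated away from the inner minimizer. This suggests the following question.

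\vskip4pt
\emph{Can both kinds of inexactness be handled by one elementary inequality, with no loss in the result?}
\vskip4pt

We show that they can. If a direction $t$ is related to a vector $h$ by $t\T h\ge\max\{\gamma\|h\|^2,\|t\|^2/\Gamma\}$, where $0<\gamma\le\Gamma$, then every vector $q$ satisfies
\[
2t\T q+\Gamma\|h-q\|^2\ge\max\{\gamma\|q\|^2,\|t\|^2/\Gamma\}.
\]
We apply this with $h$ the available partial gradient and $q$ the gradient of the dual function. The left side then controls both the progress of the $y$-update and its length. The error $\|h-q\|$ has a single bound on a sublevel set that contains both the old and the new $x$-iterate. The convergence proof reduces to one estimate for each half of an iteration.

\subsection{Related Works}
Two lines of research are relevant here.

\vskip4pt
\noindent\textbf{Distributed Optimization.}
Linear rates for primal-dual methods that mix gradient-type and Newton-type agents were obtained for server-client networks in \cite{FedHybrid} and for general networks in \cite{NWconf,LVF}. These analyses are specific to distributed problems. The closest work is \cite{NW}, which treats Problem \eqref{prob} using gradient-related directions in the spirit of \cite{BT}. Theorems \ref{thm:sub} and \ref{thm:PL} below are its results, and we know of no other proof of them in this generality.

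\vskip4pt
\noindent\textbf{Minimax Optimization.}
Lin, Jin, and Jordan \cite{LJJ} analyze two-timescale gradient descent ascent (GDA). The Lyapunov function used in \cite{NW} and here is a weighted sum of two function-value gaps. It appears in the analysis of alternating GDA by Yang, Kiyavash, and He \cite{YKH}, who also bound the gradient error by the inner gap. Later work treats continuous-time dynamics \cite{Doan} and simultaneous updates \cite{CYL,CY,Ha}. These results concern gradient or stochastic gradient directions. For $t=h$, the inequality above reduces to the polarization identity, which is a standard tool for biased gradient methods (see, e.g., \cite{AS}).

Ma, Xiao, and Zhang \cite{MXZ} view an alternating method, with gradient-related directions in the outer variable, as a minimization method for one merit function. We take a similar viewpoint. Their merit function is different, and they assume three continuous derivatives and bounded iterates. Both they and Rankawat et al.\ \cite{RMLS} compare the value function with the objective corrected by a squared gradient norm. We use that comparison to reprove the well-known envelope estimate in Lemma \ref{lem:env}.

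\subsection{Contributions}
This paper makes three contributions.
\begin{enumerate}
\item We prove a perturbation inequality for gradient-related directions (Lemma \ref{lem:key}). It has no parameters to tune and needs no case distinction.
\item We derive from it one descent inequality for both GRAND and Alt-GRAND (Proposition \ref{prop:descent}). This gives all four global convergence theorems of \cite{NW} with their stated constants, and the linear convergence of DISH.
\item We obtain a better rate from the same inequality. In terms of the ratios $r_s,r_t\in(0,1]$ that measure the quality of the two directions, the linear rate coefficient improves from order $r_s^2r_t^5$ to order $r_sr_t$ (Corollary \ref{cor:rate}).
\end{enumerate}
The local results on Newton-based methods in \cite[Section 5]{NW} are independent of the global theory, and we do not discuss them.

\subsection{Notation and Outline}
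We write $\|\cdot\|$ for the Euclidean norm, $\preceq$ for the semidefinite order on symmetric matrices, and $\sigma_{\min}^+(W)$ for the least positive singular value of $W$. Section \ref{sect:alg} recalls the methods, and Section \ref{sect:global} proves the rates. Appendix \ref{app} contains the proofs of the two lemmas and of Example \ref{ex:dish}.

\section{Gradient-Related Methods for Minimax and Distributed Problems}\label{sect:alg}

\subsection{GRAND and Alternating GRAND}
Given stepsizes $\alpha,\beta>0$ and a starting point $(x^0,y^0)$, both methods iterate
\[
x^{k+1}=x^k-\alpha s^k,\qquad y^{k+1}=y^k+\beta t^k.
\]
For $0<\gamma\le\Gamma$, we call a vector $t$ \emph{$(\gamma,\Gamma)$-related} to a vector $h$ if
\begin{equation}\label{eq:related}
t\T h\ge\max\{\gamma\|h\|^2,\ \|t\|^2/\Gamma\}.
\end{equation}

\begin{assumption}\label{ass:dir}
For every $k$, the direction $s^k$ is $(\gamma_s,\Gamma_s)$-related to $\nabla_xL(x^k,y^k)$, and $t^k$ is $(\gamma_t,\Gamma_t)$-related to $\nabla_yL(\hat x^k,y^k)$. Here $\hat x^k=x^k$ for GRAND and $\hat x^k=x^{k+1}$ for Alt-GRAND.
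\end{assumption}

Assumptions 3.1 and 3.2 of \cite{NW} require the chain $t\T h\ge\|t\|^2/\Gamma\ge\gamma\|h\|^2$ for each direction, so they imply Assumption \ref{ass:dir} with the same constants. The ordering $\gamma\le\Gamma$, which \cite{NW} also uses, follows from the Cauchy--Schwarz inequality whenever $h\ne0$.

\subsection{Distributed Hybrid Methods}\label{sect:dish}
The distributed problems in \cite{NW} have Lagrangians of the form
\begin{equation}\label{eq:lag}
L(x,y)=f(x)+y\T(Wx-b),\qquad W\neq0,\quad b\in\operatorname{im}(W),
\end{equation}
where $f$ is twice differentiable and strongly convex with a Lipschitz gradient. For consensus problems, $Wx=0$ expresses agreement among the agents, and $f$ is the sum of the local costs and an optional convex quadratic penalty. For network flow problems, $W$ is the incidence matrix and $b$ is the supply vector.

DISH takes $s^k=P^k\nabla_xL(x^k,y^k)$ and $t^k=Q^k\nabla_yL(x^k,y^k)$. The symmetric block diagonal matrices $P^k$ and $Q^k$ collect the agents' scalings and relative stepsizes. If $\gamma I\preceq Q\preceq\Gamma I$, then $Q^2\preceq\Gamma Q$, so $Qh$ is $(\gamma,\Gamma)$-related to $h$. Hence DISH satisfies Assumption \ref{ass:dir} whenever $\gamma_sI\preceq P^k\preceq\Gamma_sI$ and $\gamma_tI\preceq Q^k\preceq\Gamma_tI$ for all $k$.

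\section{Global Convergence Analysis}\label{sect:global}
Every statement in this section applies to both GRAND and Alt-GRAND.

\subsection{Preliminaries}
We work under the regularity conditions of \cite{NW}.

\begin{assumption}\label{ass:L}
The function $L$ is twice differentiable, and $L(\cdot,y)$ is $\mx$-strongly convex for every $y$, with $\mx>0$. The map $\nabla_xL$ is $\lxx$-Lipschitz in $x$ and $\lxy$-Lipschitz in $y$. The map $\nabla_yL$ is $\lyx$-Lipschitz in $x$ and $\lyy$-Lipschitz in $y$.
\end{assumption}

Let $x^*(y)$ be the minimizer of $L(\cdot,y)$, and set
\[
\psi(y)=L(x^*(y),y),\qquad \Xi_\psi=\sup_y\psi(y),\qquad \ell_\psi=\lyy+\lyx\lxy/\mx.
\]
As in \cite{NW}, we take $\Xi_\psi$ to be finite and $\ell_\psi$ to be positive. Performance is measured by the nonnegative gaps
\[
\Delta_y^k=\Xi_\psi-\psi(y^k),\qquad \Delta_x^k=L(x^k,y^k)-\psi(y^k).
\]
For a weight $\lambda>0$, their combination is the value of a single function:
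\begin{equation}\label{eq:V}
\Delta^k=\lambda\Delta_y^k+\Delta_x^k=V(x^k,y^k),\qquad V(x,y)=L(x,y)-(\lambda+1)\psi(y)+\lambda\Xi_\psi.
\end{equation}

We use two textbook facts \cite{Nesterov}. A function $F$ with an $\ell$-Lipschitz gradient satisfies
\begin{equation}\label{eq:smooth}
|F(u+v)-F(u)-v\T\nabla F(u)|\le\frac{\ell}{2}\|v\|^2,
\end{equation}
and the strong convexity of $L(\cdot,y)$ gives
\begin{equation}\label{eq:sc}
\frac{\mx}{2}\|x-x^*(y)\|^2\le L(x,y)-\psi(y)\le\frac{1}{2\mx}\|\nabla_xL(x,y)\|^2.
\end{equation}

\subsection{Sublinear Rates in Strongly-Convex-Nonconcave Settings}
To state the result of \cite{NW} exactly, we recall its constants. With $\theta=(1-\gamma_t^2/\Gamma_t^2)^{1/3}\in[0,1)$, let
\begin{equation}\label{eq:const}
c_1=\frac{\Gamma_t^2}{2\gamma_t}(1-\theta),\qquad
c_2=\frac{\Gamma_t^2}{2\gamma_t}\cdot\frac{1+\theta^2}{1-\theta},\qquad
\iota=2\Gamma_t+\Gamma_t^2+\frac{c_1\lyy}{3\ell_\psi},\qquad
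\lambda_0=\frac{3\iota}{c_1}.
\end{equation}
In \cite{NW}, the same $c_1$ and $c_2$ are written in terms of $\nu=1/\theta-1$, with $\theta=0$ as a separate case. For Alt-GRAND, the term $\Gamma_t^2$ is dropped from $\iota$, as it is there. Define
\[
\Upsilon^k=\beta\iota\|\nabla\psi(y^k)\|^2+\tfrac23\alpha\gamma_s\mx\Delta_x^k.
\]
The statements in \cite{NW} use the weight $\lambda=\lambda_0$ in $\Delta^k$, while the proofs there use $\lambda=\lambda_0+1$. We cover both.

\begin{theorem}[Strongly-Convex-Nonconcave \cite{NW}]\label{thm:sub}
Let Assumptions \ref{ass:dir} and \ref{ass:L} hold, let $\lambda\in\{\lambda_0,\lambda_0+1\}$, and let
\begin{equation}\label{eq:old}
\alpha\le\frac{2\gamma_s}{\Gamma_s^2[3\lxx+c_1\lyx^2/(\ell_\psi\Gamma_t^2)]},\qquad
\beta\le\min\Big\{\frac{c_1}{3\ell_\psi\Gamma_t^2},\ \frac{\alpha\gamma_s\mx^2c_1}{3\lyx^2\iota(3c_2+2c_1)}\Big\},
\end{equation}
where a fraction with zero denominator is read as $+\infty$. Then $\Delta^{k+1}\le\Delta^k-\Upsilon^k$ for all $k$, and
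\[
\frac1K\sum_{k=0}^{K-1}\Upsilon^k\le\frac{\Delta^0}{K}\qquad\text{for all }K\ge1.
\]
\end{theorem}

The constants in \eqref{eq:const} play no role in our analysis of the iteration. We prove the following stronger statement, which does not involve them.

\begin{proposition}\label{prop:descent}
Let Assumptions \ref{ass:dir} and \ref{ass:L} hold, let $\lambda\ge4$, and let
\begin{equation}\label{eq:new}
\alpha\Gamma_s\lxx\le\tfrac23,\qquad
\beta\Gamma_t\ell_\psi\le\tfrac16,\qquad
(\lambda+1)\beta\Gamma_t\lyx^2\le\tfrac23\alpha\gamma_s\mx^2.
\end{equation}
Then for all $k$,
\[
\Delta^{k+1}\le\Delta^k-\tfrac14\lambda\beta\gamma_t\|\nabla\psi(y^k)\|^2-\tfrac23\alpha\gamma_s\mx\Delta_x^k.
\]
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:descent} and Theorem \ref{thm:sub}]
Step 1 states two lemmas, each proved in a few lines in Appendix \ref{app}. Steps 2 and 3 prove the proposition by following $V$ along the path $(x^k,y^k)\to(x^{k+1},y^k)\to(x^{k+1},y^{k+1})$. Step 4 checks that the theorem is a special case.

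\vskip4pt
\emph{Step 1: Two Lemmas.}
The first lemma is the usual envelope estimate.

\begin{lemma}\label{lem:env}
Under Assumption \ref{ass:L}, we have $\nabla\psi(y)=\nabla_yL(x^*(y),y)$, and $\psi$ satisfies \eqref{eq:smooth} with $\ell=\ell_\psi$.
\end{lemma}

The second transfers \eqref{eq:related} from $h$ to any other vector.

\begin{lemma}\label{lem:key}
If $t$ is $(\gamma,\Gamma)$-related to $h$, then for every $q$,
\[
2t\T q+\Gamma\|h-q\|^2\ge\max\{\gamma\|q\|^2,\ \|t\|^2/\Gamma\}.
\]
\end{lemma}

\emph{Step 2: The $x$-Update.}
Fix $k$. We drop the superscript $k$, write $(x^+,y^+)$ for the next iterate, and set $g=\nabla_xL(x,y)$ and $q=\nabla\psi(y)$. By \eqref{eq:related} and \eqref{eq:new}, we have $\alpha\lxx\|s\|^2\le\frac23s\T g$. Hence \eqref{eq:smooth}, \eqref{eq:related}, and \eqref{eq:sc} give
\begin{equation}\label{eq:xstep}
\begin{aligned}
V(x^+,y)-V(x,y)=L(x^+,y)-L(x,y)&\le-\alpha s\T g+\tfrac12\alpha^2\lxx\|s\|^2\\
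&\le-\tfrac23\alpha\gamma_s\|g\|^2\le-\tfrac43\alpha\gamma_s\mx\Delta_x.
\end{aligned}
\end{equation}

\emph{Step 3: The $y$-Update.}
By \eqref{eq:xstep}, both $z=x$ and $z=x^+$ satisfy $L(z,y)-\psi(y)\le\Delta_x$. For both points, Lemma \ref{lem:env} and \eqref{eq:sc} therefore give
\begin{equation}\label{eq:E}
\Gamma_t\|\nabla_yL(z,y)-q\|^2\le\Gamma_t\lyx^2\|z-x^*(y)\|^2\le\frac{2\Gamma_t\lyx^2}{\mx}\Delta_x=:E.
\end{equation}
Whichever of the two points is used to choose $t$, Lemma \ref{lem:key} yields
\begin{equation}\label{eq:S}
S:=2t\T q+E\ge\max\{\gamma_t\|q\|^2,\ \|t\|^2/\Gamma_t\}.
\end{equation}
Let $e=\nabla_yL(x^+,y)-q$. From \eqref{eq:E}, \eqref{eq:S}, and \eqref{eq:new}, we get
\[
2t\T e\le\|t\|^2/\Gamma_t+\Gamma_t\|e\|^2\le S+E,\qquad \beta\ell_\psi\|t\|^2\le S/6.
\]
Now apply \eqref{eq:smooth} to $L(x^+,\cdot)$ and to $\psi$ in \eqref{eq:V}, and use $\lyy\le\ell_\psi$:
\begin{equation}\label{eq:ystep}
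\begin{aligned}
V(x^+,y^+)-V(x^+,y)
&\le\tfrac\beta2\big[2t\T e-2\lambda t\T q+(\lambda+2)\beta\ell_\psi\|t\|^2\big]\\
&\le\tfrac\beta2\big[(S+E)-\lambda(S-E)+\tfrac{\lambda+2}{6}S\big]\\
&=\tfrac{\lambda+1}{2}\beta E-\tfrac{5\lambda-8}{12}\beta S\\
&\le\tfrac23\alpha\gamma_s\mx\Delta_x-\tfrac14\lambda\beta\gamma_t\|q\|^2.
\end{aligned}
\end{equation}
The last line uses the third condition in \eqref{eq:new}, together with $\lambda\ge4$ and $S\ge\gamma_t\|q\|^2$. Adding \eqref{eq:xstep} and \eqref{eq:ystep} proves Proposition \ref{prop:descent}.

\vskip4pt
\emph{Step 4: Recovering the Original Constants.}
Since $1-\theta\le1-\theta^3=\gamma_t^2/\Gamma_t^2$, the definitions in \eqref{eq:const} give
\[
c_1\le\gamma_t/2\le\Gamma_t/2\le c_2,\qquad \iota\ge2\Gamma_t.
\]
Thus $\lambda\ge\lambda_0\ge12$, and \eqref{eq:old} implies the first two conditions in \eqref{eq:new}. The last bound in \eqref{eq:old} reads $\beta\lyx^2(3\lambda_0c_2+6\iota)\le\alpha\gamma_s\mx^2$. It implies the third condition because
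\[
3\lambda_0c_2+6\iota\ge\tfrac32\Gamma_t(\lambda_0+8)\ge\tfrac32\Gamma_t(\lambda+1).
\]
Finally, $\lambda\gamma_t/4\ge\lambda_0c_1/2\ge\iota$, so the proposition gives $\Delta^{k+1}\le\Delta^k-\Upsilon^k$. Summing over $k$ and using $\Delta^K\ge0$ proves Theorem \ref{thm:sub}.
\end{proof}

\begin{remark}
The argument avoids three parts of the proof in \cite{NW}.
\begin{enumerate}
\item There, $t\T q$ is bounded by shifting $t$ by a multiple of the partial gradient and applying Young's inequality with three tuned parameters. This produces the cube root in \eqref{eq:const} and a separate case $\gamma_t=\Gamma_t$. Lemma \ref{lem:key} replaces this estimate, as well as the lemma that bounds $\|y^{k+1}-y^k\|$.
\item There, a second recursion is derived for $\Delta_x^k$ by splitting it into three terms, and the two recursions are then combined. The splitting creates a cross term of order $\alpha^2\beta$, which accounts for the second summand in the denominator of the bound on $\alpha$. With the sublevel set bound \eqref{eq:E}, no cross term arises and the order of the updates is irrelevant.
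\item There, the properties of $\psi$ come from the implicit function theorem and from the Lipschitz continuity of $x^*$ and $\nabla\psi$. The proof of Lemma \ref{lem:env} needs none of these.
\end{enumerate}
\end{remark}

\subsection{Linear Rates in Strongly-Convex-PL Settings}
The linear rate requires a Polyak--\L{}ojasiewicz (PL) inequality for the dual function.

\begin{assumption}\label{ass:PL}
There is $p_\psi>0$ such that $\|\nabla\psi(y)\|^2\ge2p_\psi(\Xi_\psi-\psi(y))$ for all $y$.
\end{assumption}

\begin{example}\label{ex:dish}
For the Lagrangian \eqref{eq:lag}, the value $\Xi_\psi$ is finite and Assumption \ref{ass:PL} holds with $p_\psi=\sigma_{\min}^+(W)^2/\lxx$. By Section \ref{sect:dish}, the results below therefore apply to DISH on consensus and network flow problems.
\end{example}

\begin{theorem}[Strongly-Convex-PL \cite{NW}]\label{thm:PL}
Under the hypotheses of Theorem \ref{thm:sub} and Assumption \ref{ass:PL}, we have for all $k$
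\[
\Delta^{k+1}\le(1-\delta)\Delta^k,\qquad\text{where }\ \delta=\min\Big\{\frac{2\beta\iota p_\psi c_1}{3\iota+c_1},\ \frac{2\alpha\gamma_s\mx}{3}\Big\}\in(0,1).
\]
\end{theorem}

\begin{proof}
The first entry of the minimum equals $2\beta\iota p_\psi/(\lambda_0+1)$. Hence
\[
\Upsilon^k\ge2\beta\iota p_\psi\Delta_y^k+\tfrac23\alpha\gamma_s\mx\Delta_x^k\ge\delta\Delta^k,
\]
and Theorem \ref{thm:sub} gives the contraction. Also, $0<\delta\le\frac23\alpha\Gamma_s\lxx\le\frac49$.
\end{proof}

\begin{remark}
The additional hypothesis $\beta<(3\iota+c_1)/(2\iota p_\psi c_1)$ of \cite{NW} is not needed. For Alt-GRAND, \cite{NW} specifies only the orders $\alpha=O(1/\ell)$ and $\beta=O(1/(\kappa^2\ell))$, where $\ell$ is the sum of the four Lipschitz constants and $\kappa=\ell/\mx$. Our proof uses only $\alpha\le2/(3\Gamma_s\lxx)$ and the bound on $\beta$ in \eqref{eq:old}. Since $\ell_\psi\le2\kappa\ell$, stepsizes of exactly these orders are admissible.
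\end{remark}

Using Proposition \ref{prop:descent} directly gives a better rate. Let $r_s=\gamma_s/\Gamma_s$ and $r_t=\gamma_t/\Gamma_t$.

\begin{corollary}\label{cor:rate}
Let Assumptions \ref{ass:dir}, \ref{ass:L}, and \ref{ass:PL} hold. Take $\lambda=4$ and the largest $\alpha$ and $\beta$ allowed by \eqref{eq:new}. Then $\Delta^{k+1}\le(1-\delta')\Delta^k$ for all $k$, where
\[
\delta'=\min\Big\{\frac{r_tp_\psi}{12\ell_\psi},\ \frac{2r_sr_tp_\psi\mx^2}{45\lxx\lyx^2},\ \frac{4r_s\mx}{9\lxx}\Big\}.
\]
\end{corollary}

\begin{proof}
Proposition \ref{prop:descent} and Assumption \ref{ass:PL} give the contraction with coefficient $\min\{\frac12\beta\gamma_tp_\psi,\frac23\alpha\gamma_s\mx\}$. Substitute $\alpha\Gamma_s=2/(3\lxx)$ and $\beta\Gamma_t=\min\{1/(6\ell_\psi),\,4r_s\mx^2/(45\lxx\lyx^2)\}$.
\end{proof}

\begin{remark}
For comparison, \eqref{eq:const} and \eqref{eq:old} give $\alpha\gamma_s\le2r_s^2/(3\lxx)$, $\lambda_0\ge12/r_t$, $c_2\ge\Gamma_t/(2r_t^3)$, and $\beta\le\alpha\gamma_s\mx^2/(3\lambda_0c_2\lyx^2)$. Every choice of stepsizes in Theorem \ref{thm:PL} thus has
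\[
\delta\le\frac{\beta\gamma_tp_\psi}{3}\le\frac{r_s^2r_t^5\,p_\psi\mx^2}{81\lxx\lyx^2}.
\]
For a fixed problem, $\delta'$ is at least a constant times $r_sr_t$. The difference matters for DISH, where the ratios are small if the agents' scalings vary widely.
\end{remark}

\section{Conclusions}
We have derived the global rates of GRAND, Alt-GRAND, and DISH from one descent inequality. Beyond standard facts on smoothness and strong convexity, its proof uses a perturbation inequality for gradient-related directions and a gradient error bound on a sublevel set. The original constants follow as a special case. We have not studied whether the factor $r_sr_t$ in Corollary \ref{cor:rate} is optimal.

\appendix
\section{Proofs in Section \ref{sect:global}}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:env}]
The two mixed Hessians of $L$ are transposes of each other, so their operator norm is at most $\min\{\lxy,\lyx\}$. Let $z=x^*(y)$. Since $\nabla_xL(z,y)=0$, we get $\|\nabla_xL(z,y+v)\|^2\le\lxy\lyx\|v\|^2$ for every $v$. Then \eqref{eq:sc} and \eqref{eq:smooth} give
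\[
|\psi(y+v)-L(z,y+v)|\le\frac{\lxy\lyx}{2\mx}\|v\|^2,\qquad
|L(z,y+v)-\psi(y)-v\T\nabla_yL(z,y)|\le\frac{\lyy}{2}\|v\|^2.
\]
Hence $|\psi(y+v)-\psi(y)-v\T\nabla_yL(z,y)|\le\frac12\ell_\psi\|v\|^2$, which proves both claims.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
After dividing $t$, $\gamma$, and $\Gamma$ by $\Gamma$, we may assume $\Gamma=1$. With $w=h-t$, the left side of the claim equals $\|h\|^2+\|q\|^2-2w\T q$. Since $\|t\|^2\le t\T h$, we have $\|w\|^2\le\|h\|^2-t\T h$. The two lower bounds on $t\T h$ in \eqref{eq:related} now give
\begin{align*}
2w\T q&\le2\sqrt{1-\gamma}\,\|h\|\|q\|\le\|h\|^2+\|q\|^2-\gamma\|q\|^2,\\
2w\T q&\le\|w\|^2+\|q\|^2\le\|h\|^2+\|q\|^2-\|t\|^2.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Example \ref{ex:dish}]
Fix $y$, and let $z=x^*(y)$ and $\sigma=\sigma_{\min}^+(W)$. Lemma \ref{lem:env} gives $\nabla\psi(y)=Wz-b$. The projection $\bar z$ of $z$ onto $\{x:Wx=b\}$ thus satisfies $\|\bar z-z\|\le\|\nabla\psi(y)\|/\sigma$. Since $L(\bar z,\cdot)$ is constant and $\nabla_xL(z,y)=0$, inequality \eqref{eq:smooth} shows that for every $y'$,
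\[
\psi(y')\le L(\bar z,y')=L(\bar z,y)\le\psi(y)+\frac{\lxx}{2\sigma^2}\|\nabla\psi(y)\|^2.
\]
Taking the supremum over $y'$ proves both claims.
\end{proof}

\end{document}
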